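\documentclass[onecolumn,prl]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent{\em Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\title{The sloppy edge of the Vandermonde ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The eigendirections of a sloppy model are usually pictured as collective combinations of many parameters. We ask what the very sloppiest ones look like when a model in the Vandermonde ensemble has $N\to\infty$ independent random parameters. We prove that they are {\em localized}: they live on a single cluster of $O(1)$ neighboring parameters, whose position obeys Chernoff's cube-root law. Their shapes, and the last level spacings, converge to a random limit that depends neither on the model nor on the parameter distribution. We construct this limit from a three-dimensional Bessel process. It governs the Vandermonde ensemble in the limit of a narrow parameter range, and also the fitting of exponentials over any fixed range of decay rates. In the narrow limit we show that the edge regime extends over the last $N^{1/3+o(1)}$ levels.
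\end{abstract}

\maketitle

Fits with many parameters commonly leave most parameter combinations undetermined. The Hessian $H$ of the cost then has eigenvalues spread over many decades, and the model is called {\em sloppy}. Waterfall {\em et al.}~\cite{W} traced this to a Vandermonde matrix: when the residuals are symmetric functions of $N$ parameters $p_j=\bar p+\epsilon x_j$, a perfect fit has $H=V^\top A^\top AV$ with $V_{rj}=(\epsilon x_j)^r$. They proposed these Hessians as a counterpart of the random matrix ensembles, with universality to emerge at large $N$. In random matrix theory the edge of the spectrum has a universal law of its own. Here we find the corresponding law at the sloppy end. We number from that end, writing $\lambda_0\le\lambda_1\le\cdots$ for the eigenvalues, $v_0,v_1,\dots$ for the unit eigenvectors, and $s_m=\log(\lambda_m/\lambda_{m-1})$ for the spacings.

Consider first equally spaced nodes $x_j$. As $\epsilon\to0$, the sloppiest direction is the one that leaves the first $N-1$ power sums stationary. Its components are proportional to $1/P'(x_j)$, where $P(x)=\prod_j(x-x_j)$. These are alternating binomial coefficients, spread over about $\sqrt N$ parameters. The classical norms of the discrete Chebyshev polynomials show that the nodes contribute $\log(N/m)+O(1)$ to $s_m$.

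Random nodes behave differently. Roughly speaking, $\log|P'(x_j)|$ is now a parabola plus a Brownian motion, and $v_0$ collapses into the deepest valley. Take a sum of $N$ exponentials whose log decay rates are independent and uniform on $[\bar p-\epsilon,\bar p+\epsilon]$, with the Hessian $H_{ij}\propto\gamma_i\gamma_j/(\gamma_i+\gamma_j)^2$ of Ref.~\cite{W}. For every fixed $\epsilon$, Theorem~\ref{main} shows that $v_m$ is carried by $O(1)$ adjacent rates, and that in distribution
\begin{equation}
\frac{N}{\epsilon}\sqrt{\frac{\lambda_{m-1}}{\lambda_m}}\longrightarrow a_m .
\end{equation}
The same random sequence $a_1,a_2,\dots$ appears in every model we treat. Theorem~\ref{cross} shows how far into the spectrum the disorder reaches.

Earlier work does not resolve this regime. Barthelm\'e and Usevich~\cite{BU} found the leading terms of the eigenvalues and eigenvectors as $\epsilon\to0$ for a fixed set of nodes, in terms of discrete orthogonal polynomials. The large-$N$ theory of those polynomials~\cite{BKMM} takes regularly placed nodes and a degree that is a fixed fraction of $N$. Approximation theory gives geometric upper bounds on singular values and on model manifold widths~\cite{BT,Q}. For random nodes the closest result we know is that of Tucci and Whiting~\cite{TW}, who bounded the smallest singular value for nodes on the unit circle by $Ne^{-C\sqrt N}$. The Hilbert transform of a Brownian path already appears in their argument. That description is accurate to $o(\sqrt N)$ in the exponent, while a limit law for eigenvectors or spacings requires accuracy $o(1)$ near a random minimum. The resulting picture resembles Golosov's localization of a walk in a random environment~\cite{G}, but our potential does not have independent increments, since every node acts on every other.

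We work under three assumptions. First, $x_1<\dots<x_N$ is an ordered independent sample from a density $\rho$ that is smooth and positive on $[-1,1]$. Second, the Hessian is of one of the following two kinds. (The $r$th {\em pivot} of the Gram matrix of $y_0,y_1,\dots$ is the squared distance of $y_r$ from the span of its predecessors.)

(a) {\em Narrow range.} $H=V^\top A^\top AV$, where $V$ has rows $r=0,\dots,N-1$. As $\epsilon\to0$, $A^\top A$ tends to an arbitrary nonrandom positive definite matrix, with pivots $\mu_r$. We put
\[
\LL(x,y)=\log|x-y|,\qquad c_m=\log(\mu_{N-1-m}/\mu_{N-m})-2\log\epsilon .
\]
Here $v_m$ and $s_m-c_m$ always mean their limits as $\epsilon\to0$ at fixed $N$.

(b) {\em Fixed range.} $H_{ij}=w(x_i)w(x_j)[1-z(x_i)z(x_j)]^{-\alpha}$. Here $\alpha\ge1$, $w$ is continuous and positive, and $z:[-1,1]\to(-1,1)$ is smooth with $z'>0$. We put
\[
\LL(x,y)=\log\Big|\frac{z(x)-z(y)}{1-z(x)z(y)}\Big|,\qquad c_m=2\log\frac{1-z(x_*)^2}{z'(x_*)},
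\]
with $x_*$ defined below. Fitting exponentials is the case $\alpha=2$, $z=\tanh(\epsilon x/2)$, $w=1-z^2$. The case $\alpha=1$, $z=\epsilon x$, $w=1$ is $V^\top V$ with infinitely many rows and $\epsilon<1$.

Third, the mean potential $\Phi(x)=\int\LL(x,y)\rho(y)\,dy$ has a unique minimizer $x_*$ on $[-1,1]$, which is interior and has $\Phi''(x_*)>0$. We write $\rho_*=\rho(x_*)$. For uniform $\rho$ this holds in all the cases just named. Indeed, if $\LL=l(|x-y|)$ with $l'>0$, as in (a) and for exponentials, then $2\Phi'(x)=l(1+x)-l(1-x)$. Taking $z=\epsilon x$ adds an even convex function to the $\Phi$ of (a).

How can one examine the potential $U_i=\sum_{j\ne i}\LL(x_i,x_j)$ near its minimum? Conditioning on the position of the minimum would bias all the nodes at once. We therefore work backwards. We start with the Brownian motion that is to approximate the potential, locate its minimum, and then manufacture the nodes from it. This takes three lemmas.

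Fix any $0<\delta\le1/100$, write $\jb t=1+|t|$, and define
\[
\|f\|_\delta=\sup_{s\ne t}\frac{|f(s)-f(t)|}{|s-t|^{1/2-\delta}(1+|s|+|t|)^{2\delta}},\qquad
\HH f(s)=\frac1\pi\lim_{M\to\infty}\int_{-M}^M\Big[\frac{f(t)-f(s)}{t-s}-\frac{f(t)-f(0)}{t}\Big]dt .
\]
A two-sided Brownian motion $B$ has $\|B\|_\delta<\infty$ almost surely. Indeed, its H\"older constant on $[-2^l,2^l]$ is $2^{l\delta}$ times a variable with a fixed integrable law, and the Borel--Cantelli lemma applies. The first lemma is a weighted form of Privalov's theorem on the Hilbert transform.

\begin{lemma}\label{hilbert}
We have $\|\HH f\|_\delta\le C\|f\|_\delta$, and $\HH$ commutes with translations up to additive constants. If $f_N\to f$ locally uniformly with bounded norms, then $\HH f_N\to\HH f$ in the same sense. Finally, $\HH B$ is a Brownian motion, and $\HH\HH B=-B$ almost surely.
\end{lemma}

\begin{pf}
The increment $\HH f(s)-\HH f(s')$ is the same integral with $s'$ in place of $0$. The integrand vanishes at infinity, so we may center the window at $s'$. This gives the translation property. Let $h=|s-s'|$. For $|t-s'|>2h$ the integrand equals
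\[
\frac{[f(t)-f(s)](s-s')}{(t-s)(t-s')}-\frac{f(s)-f(s')}{t-s'},
\]
and the last term integrates to zero by symmetry. The first term on this region, and the original integrand on $|t-s'|\le2h$, have absolute integrals at most $C\|f\|_\delta h^{1/2-\delta}(1+|s|+|s'|)^{2\delta}$. This proves the bound. Dominated convergence and equicontinuity give the continuity.

Integration by parts gives $\HH B(s)=\pi^{-1}\int\log|t/(t-s)|\,dB(t)$. This is the Wiener integral of the usual Hilbert transform of $1_{[0,s]}$. That transform is unitary on $L^2(\RR)$ with square $-1$, which proves the last claim.
\end{pf}

Let $Q:[0,1]\to[-1,1]$ be the quantile function of $\rho$, and set
\[
\phi=\Phi\circ Q,\qquad u_*=Q^{-1}(x_*),\qquad 2\pi\kappa=\phi''(u_*)=\Phi''(x_*)/\rho_*^2 .
\]
Let $T$ be the almost surely unique minimizer of $B(t)+\kappa t^2$~\cite{KP}. By scaling, $T=\kappa^{-2/3}\Xi$, where $\Xi$ has Chernoff's distribution~\cite{C}, the law of the minimizer when $\kappa=1$. We magnify the path around $T$ by the factor $n=N^{2/3}$:
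\[
\tau=nT,\qquad B_N(s)=\sqrt n\,[B(T+s/n)-B(T)],\qquad Y_N(s)=B_N(s)+\kappa(s^2+2s\tau)/N\ge0 .
\]
A {\em grid} is a nested sequence of partitions of $\RR$ into intervals of lengths $1,2,4,\dots$. It is specified by compatible offsets modulo $2^l$, so the grids form a compact group. Let $\DD_N$ be the standard dyadic grid translated by $-\sigma$, where $\sigma=Nu_*+\tau$.

Let $R$ be the two-sided Bessel process, that is, the length of a two-sided Brownian motion in $\RR^3$ started at the origin. Then $\|R\|_\delta<\infty$. By the Dvoretzky--Erd\H os test~\cite{DE}, almost surely $R(t)\ge|t|^{1/2-\delta}$ for large $|t|$ and $R(t)\ge|t|^{1/2+\delta}$ for small $|t|$. It is known that $R$ appears on magnifying a Brownian minimum~\cite{AGP}. We need bounds at all scales as well.

\begin{lemma}\label{zoom}
$(T,\DD_N,B_N)$ converges in law to $(T,\DD,R)$, where $\DD$ is a uniform grid and the three are independent. There is a tight sequence $K_N\ge1$ such that
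\[
\|B_N\|_\delta\le K_N,\qquad Y_N(s)\ge K_N^{-1}\big(|s|^{1/2-\delta}+s^2/N\big)-K_N\quad\text{for all } s .
\]
\end{lemma}

\begin{pf}
Write $Y_N(s)=\sqrt n\,Y(s/n)$, where $Y$ does not depend on $N$. Given the position of its minimum on an interval, a Brownian motion seen from that minimum consists of two independent meanders~\cite{D}. The law of a meander is absolutely continuous with respect to that of the Bessel process~\cite{I}. Apply these facts on $[-M,M]$ on the event $|T|<M-1$, remove the parabola by the Cameron--Martin theorem, and let $M\to\infty$. It follows that $(T,Y|_{[-1,1]})$ has a density with respect to the product of Lebesgue measure and the law of $R|_{[-1,1]}$.

On a fixed interval, $Y_N$ depends only on $Y$ in a shrinking neighborhood of $0$. Condition the density on $T$ and that piece of path. By backward martingale convergence and Blumenthal's zero--one law, the result tends in $L^1$ to the density of $T$. Since $R$ is scale invariant, $Y_N$ on the fixed interval is asymptotically, in total variation, a copy of $R$ independent of $T$. By the Riemann--Lebesgue lemma, $\sigma$ modulo $2^l$ becomes uniform and independent of $T$. Since $Y_N-B_N\to0$ locally uniformly, the convergence follows.

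Absolute continuity preserves tightness. So by scale invariance the norm of $Y_N$ restricted to $[-n,n]$ is tight, and so is $\sup_{|s|\le n}(|s|^{1/2-\delta}-Y_N(s))$. On $[-n,n]$ the function $Y_N-B_N$ has Lipschitz constant $C\jb Tn^{-1/2}$, hence norm at most $C\jb T$. Pairs with $\max(|s|,|t|)\ge n$ contribute at most $C\|B(T+\cdot)\|_\delta$ to $\|B_N\|_\delta$, by rescaling. Thus $\|B_N\|_\delta$ is tight.

Finally, $Y(t)\ge ct^2$ for a random $c>0$. This holds near $0$ by the bound on $R$, near infinity because $B(t)=o(t^2)$, and in between because the minimizer is unique. Hence $Y_N(s)\ge cs^2/N$ for all $s$, and $s^2/N\ge|s|^{1/2}$ when $|s|\ge n$.
\end{pf}

To turn a path into points we use a dyadic construction in the manner of Koml\'os, Major and Tusn\'ady~\cite{KMT}. Take a grid and a path $W$ with $W(0)=0$ and $\|W\|_\delta\le K$. Write $W(I)$ for the increment over $I$. For a grid interval $J$ with left and right halves $J_+$ and $J_-$, put $Z_J=[W(J_+)-W(J_-)]/\sqrt{|J|}$. Let $f_d$ be the odd increasing function for which $(1+f_d(Z))/2$ has the Beta$(d/2,d/2)$ law when $Z$ is standard normal. Assign to each grid interval the new length
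\begin{equation}\label{cascade}
S(I)=|I|\prod_{J\supsetneq I}\big(1\pm f_{|J|}(Z_J)\big),
\end{equation}
where the sign is that of the half of $J$ containing $I$. Note that $S(J)=S(J_+)+S(J_-)$. Let $t_0\in[0,1)$ be an endpoint of a unit grid interval. Define points $\xi_k$, $k\in\ZZ$, and their counting error $\Delta$ by
\[
\xi_0=0,\qquad \xi_{k+1}-\xi_k=S\big([t_0+k,t_0+k+1)\big),\qquad \Delta(t)=k-t\quad\text{for }\xi_k\le t<\xi_{k+1}.
\]

\begin{lemma}\label{points}
The products converge, and with constants depending only on $K$ and $\delta$,
\[
e^{-C\jb k^{4\delta}}\le\xi_{k+1}-\xi_k\le C\jb k^{4\delta},\qquad
\xi_k=k+O(\jb k^{1/2+\delta}),\qquad
\Delta(t)=-W(t)+O(\jb t^{1/4+2\delta}).
\]
Each $\xi_k$ converges if the paths converge locally uniformly with bounded norms and the grids converge to one with $t_0\neq0$. If $W$ is Brownian and the grid is nonrandom, the gaps are independent standard exponentials.
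\end{lemma}

\begin{pf}
We first show that for all real $Z$ and all $d\ge2$,
\begin{equation}\label{quantile}
\big|\log(1+f_d(Z))-Z/\sqrt d\,\big|\le C(1+Z^2)/d .
\end{equation}
Put $y=f_d(Z)$, and define $\chi$, with the same sign as $y$, by $1-y^2=e^{-\chi^2/d}$. For normal $Z$, the density of $y$ is proportional to $(1-y^2)^{d/2-1}$. That of $\chi$ is therefore proportional to $e^{-\chi^2/2}q(\chi^2/d)$, where $q(t)^2=t/(1-e^{-t})$. Now $q(t)$ increases and $q(t)e^{-t/4}$ decreases. Comparing likelihood ratios gives $|Z|\le|\chi|\le|Z|(1-\frac1{2d})^{-1/2}$, which is Wallace's inequality~\cite{Wa}. Also $|\log(1+y)-\chi/\sqrt d|\le C\chi^2/d$. This follows from Taylor's theorem when $\chi^2\le d$, and from $(1-y^2)/2\le1+y\le2$ otherwise. Together these give (\ref{quantile}).

Let $\jb I=\sup_{t\in I}\jb t$. Then $|W(I)|\le C|I|^{1/2}\jb I^{2\delta}$ and $|Z_I|\le C\jb I^{2\delta}$. The series $\sum_{J\supsetneq I}\pm Z_J/\sqrt{|J|}$ telescopes to $W(I)/|I|$. Since $\jb J\le3\jb I|J|/|I|$, summing (\ref{quantile}) gives
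\begin{equation}\label{logS}
\log\frac{S(I)}{|I|}=\frac{W(I)}{|I|}+O\Big(\frac{\jb I^{4\delta}}{|I|}\Big).
\end{equation}
All these series are dominated by geometric ones. This proves convergence, continuity, and the lower bound on the gaps.

If $|I|\ge\jb I^{4\delta}$, we exponentiate (\ref{logS}) and obtain
\begin{equation}\label{S}
S(I)=|I|+W(I)+O(\jb I^{4\delta}).
\end{equation}
Otherwise, the smallest $J\supset I$ with $|J|\ge\jb J^{4\delta}$ has $|J|\le C\jb I^{4\delta}$. Then $S(I)\le S(J)\le C\jb I^{4\delta}$, and (\ref{S}) holds again because each of its terms is $O(\jb I^{4\delta})$. In particular the gaps obey the upper bound.

The interval between $t_0$ and $t_0+k$ is a disjoint union of grid intervals, at most two of each length. So $\xi_k=k+W(k)+O(\jb k^{5\delta})$. For $\xi_k\le t<\xi_{k+1}$ we have $|t-k|\le C\jb t^{1/2+\delta}$, hence $|W(t)-W(k)|\le C\jb t^{1/4+2\delta}$. This gives the estimate of $\Delta$.

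Lastly, place independent exponentials on the unit intervals. The fractions in which the dyadic sums split are independent Beta$(|J|/2,|J|/2)$ variables, and the average over $J$ tends to $1$ as $J$ grows. The exponentials are therefore recovered from the fractions by the product (\ref{cascade}). For Brownian $W$ the $Z_J$ are independent standard normals, so the two laws agree.
\end{pf}

We can now build the sample. Apply Lemma~\ref{points} to $W_N=-\HH B_N$ and $\DD_N$, and call the points $\xi^N_k$. Put
\[
i_N=\lceil\sigma\rceil,\quad \xi_-=\xi^N_{-i_N},\quad \xi_+=\xi^N_{N+1-i_N},\quad \ell=\xi_+-\xi_-,\quad u(s)=\frac{s-\xi_-}{\ell},\quad x_i=Q\big(u(\xi^N_{i-i_N})\big).
\]
Translating back by $\sigma$ turns $\DD_N$ into the standard grid. It turns $B_N$ into $\sqrt n\,B((t-Nu_*)/n)$ plus a constant, and this path has Brownian increments. By Lemmas~\ref{hilbert} and~\ref{points}, $\HH W_N=B_N$, and the $N+1$ gaps between $\xi_-$ and $\xi_+$ are independent exponentials. Hence $x_1,\dots,x_N$ has {\em exactly} the law of the ordered sample.

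From here on we label nodes, potentials and vector components by $k=i-i_N$, and extend vectors by zero to $\ZZ$. We set
\[
\zeta_k=N\rho_*(x_k-x_0),\qquad b_k=(-1)^ke^{U_0-U_k}.
\]
For the limit, apply Lemma~\ref{points} to $W=-\HH R$ and the independent uniform grid $\DD$. The resulting points $\xi_k$ are the zeros of the random entire function
\begin{equation}\label{F}
F(s)=s\lim_{M\to\infty}\prod_{0<|\xi_k|\le M}(1-s/\xi_k).
\end{equation}
The product converges because $\Delta(t)=O(\jb t^{1/2+\delta})$. Nothing in the definition of $F$ refers to $\rho$ or to the model.

\begin{proposition}\label{valley}
Every sequence of values of $N$ has a subsequence along which these objects can be realized so that the following hold almost surely. We have $N^{1/3}(x_0-x_*)\to T/\rho_*$, with $T$ independent of $F$. For each $k$, $\zeta_k\to\xi_k$ and $b_k\to1/F'(\xi_k)$. For large $N$ and all nodes $k$, with random constants independent of both,
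\begin{gather}
c|k|\le|\zeta_k|\le C|k|,\qquad \zeta_{k+1}-\zeta_k\le CN^{4\delta},\label{zeta}\\
c\big(|k|^{1/2-\delta}+k^2/N\big)-C\le U_k-U_0\le C\big(\jb k^{1/2+\delta}+k^2/N\big).\label{well}
\end{gather}
Moreover $\log|F'(\xi_k)|=\pi R(\xi_k)+O(\jb k^{1/3})$.
\end{proposition}

\begin{pf}
By Lemma~\ref{zoom} and Skorokhod's representation theorem, we may assume that $(T,\DD_N,B_N,K_N)$ converges almost surely along a subsequence. The rest of the argument is deterministic. We have $\tau=O(N^{2/3})$, Lemma~\ref{points} holds uniformly in $N$, and $\xi^N_k\to\xi_k$. We drop the index $N$ from $\xi$, $\Delta$ and $W$ until the last step.

By Lemma~\ref{points}, $|\xi_\pm|$ is of order $N$ and $\ell=N+O(N^{1/2+\delta})$. On $[\xi_-,\xi_+]$,
\begin{equation}\label{u}
u(s)=u_*+(s+\tau)/N+O(N^{-1/2+\delta}).
\end{equation}
Since $Q'$ is continuous and positive with $Q'(u_*)=1/\rho_*$, the claims about $x_0$ and $\zeta_k$ follow. The empirical distribution of the nodes also tends to $\rho$.

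Write $\LL(Q(u),Q(u'))=\log|u-u'|+G(u,u')$, where $G$ is smooth on $[0,1]^2$. Split off the close neighbors of node $k$ as
\[
e_k=\sum_{j\ne k}\log\min(1,|\xi_k-\xi_j|).
\]
By Lemma~\ref{points} this sum has $O(\jb k^{1/4+2\delta})$ nonzero terms, each of size $O(\jb k^{4\delta})$. So $e_k=O(\jb k^{1/3})$. The counting measure of the points is $dt+d\Delta(t)$. With $s=\xi_k$ and $\log_+=\max(\log,0)$ we therefore have
\[
U_k=\int_{(\xi_-,\xi_+)}\big[\log_+|t-s|+G(u(s),u(t))\big]\big(dt+d\Delta(t)\big)+e_k-G(u(s),u(s))-(N-1)\log\ell .
\]
Subtract the same expression at $k=0$. The $dt$ integral and the diagonal term give $\ell[\phi(u(s))-\phi(u(0))]+O(|s|/N)$. Integrate the $d\Delta$ part by parts, using $|\Delta|\le CN^{1/2+\delta}$. The difference of the $G$ terms is $O(|s|/N)$, with $t$-derivative $O(|s|/N^2)$. The difference of the logarithms is $O(|s|N^{-1}\log N)$ at $t=\xi_\pm$, and its $t$-derivative is
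\[
g(s,t)=\frac{1_{|t-s|>1}}{t-s}-\frac{1_{|t|>1}}{t}.
\]
This kernel satisfies
\begin{equation}\label{kernel}
|g(s,t)|\le C\jb s/t^2\quad(|t|\ge2\jb s),\qquad \int_{|t|\le2\jb s}|g(s,t)|\,dt\le C\log(2\jb s).
\end{equation}
Extending the integral of $\Delta g$ to all of $\RR$ thus costs $O(\jb sN^{-1/2+2\delta})$. Altogether,
\begin{equation}\label{master}
U_k-U_0=\ell[\phi(u(s))-\phi(u(0))]-\int_\RR\Delta(t)g(s,t)\,dt+e_k-e_0+O(\jb sN^{-1/2+2\delta}).
\end{equation}
By (\ref{kernel}) and Lemma~\ref{points}, replacing $-\Delta$ by $W$ changes the integral by $O(\jb s^{1/3})$. Next, $\int Wg\,dt$ differs from $\pi\HH W(s)$ only by the integrals of the two difference quotients over $|t-s|\le1$ and $|t|\le1$. These are $O(\jb s^{2\delta})$. Hence
\begin{equation}\label{brownian}
-\int_\RR\Delta(t)g(s,t)\,dt+e_k-e_0=\pi B_N(s)+O(\jb s^{1/3}).
\end{equation}

Suppose $|s|\le N^{3/4}$. By (\ref{u}) and Taylor's theorem, the first term of (\ref{master}) is
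\begin{equation}\label{parabola}
\int_0^s\phi'(u(t))\,dt=\pi\kappa(s^2+2s\tau)/N+O(|s|N^{-1/2+\delta}).
\end{equation}
In this range $\jb sN^{-1/2+2\delta}\le C\jb s^{2/5}$, so $U_k-U_0=\pi Y_N(s)+O(\jb s^{2/5})$. The lower bound in (\ref{well}) follows from Lemma~\ref{zoom}. The upper bound follows from $|B_N(s)|\le C\jb s^{1/2+\delta}$ and $|s|N^{-1/3}\le|s|^{1/2}+s^2/N$.

Suppose instead $|s|>N^{3/4}$. By our third assumption, $\phi(u)-\phi(u_*)$ is comparable to $(u-u_*)^2$ on all of $[0,1]$. The first term of (\ref{master}) is then comparable to $s^2/N\ge|s|^{2/3}$, while the rest is $O(|s|^{1/2+2\delta})$. So (\ref{well}) holds here too.

Finally, fix $k$ and let $N\to\infty$. The term (\ref{parabola}) vanishes. By dominated convergence in (\ref{master}), $U_k-U_0$ tends to the left side of (\ref{brownian}) evaluated for the limiting points. Undoing the integration by parts on $[-M,M]$ identifies this limit as
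\[
\lim_{M\to\infty}\Big[\sum_{j\ne k,\ |\xi_j|\le M}\log|\xi_k-\xi_j|-\sum_{j\ne0,\ |\xi_j|\le M}\log|\xi_j|\Big]=\log|F'(\xi_k)|,
\]
because the $dt$ integral and the boundary terms tend to zero. The sign of $F'(\xi_k)$ is $(-1)^k$, so $b_k\to1/F'(\xi_k)$. The last assertion is the limit of (\ref{brownian}).
\end{pf}

How does this valley determine the spectrum? We need one fact about graded matrices. For fixed $N$ it is essentially the flat limit of Ref.~\cite{BU}.

\begin{lemma}\label{graded}
Let $X$ be a linear map between real Hilbert spaces, all of which may vary as $h\to0$. Suppose that for a fixed $m$,
\[
X=\sum_{r=0}^mh^r\varphi_ry_r^\top+O(h^{m+1})
\]
in operator norm. Suppose that the Gram matrices of $(\varphi_r)$ and $(y_r)$ have positive definite limits, with pivots $d_r$ and $n_r$. Then for $r\le m$ the $(r+1)$th largest eigenvalue of $X^\top X$ is $h^{2r}d_rn_r(1+o(1))$. Its eigenvector is, up to sign and an error $O(h)$, the orthonormalization of $y_r$ against its predecessors.
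\end{lemma}

\begin{pf}
The hypothesis for $m$ implies it for smaller $m$. The sum is ${\rm diag}(1,h,\dots,h^m)$ placed between two uniformly well conditioned factors. Its nonzero singular values are therefore comparable to $1,h,\dots,h^m$, and the square of their product is asymptotic to $\prod_{r\le m}h^{2r}d_rn_r$. The remainder moves each of them by $O(h^{m+1})$. Dividing the products for consecutive $m$ gives the eigenvalues.

A unit vector orthogonal to $y_0,\dots,y_m$ has an image of norm $O(h^{m+1})$. Its projection on the top $m+1$ eigenvectors is thus $O(h)$. So the projector onto those eigenvectors is within $O(h)$ of the projector onto $y_0,\dots,y_m$. Subtracting consecutive projectors gives the eigenvectors.
\end{pf}

By Proposition~\ref{valley}, the random measure $\sum_kF'(\xi_k)^{-2}\delta_{\xi_k}$ has finite moments of all orders. Let $q_m$ be its monic orthogonal polynomials and $n_m$ their squared norms. Define
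\begin{equation}
a_m=\sqrt{\frac{n_m}{n_{m-1}}},\qquad \psi_m(k)=\frac{q_m(\xi_k)}{\sqrt{n_m}\,F'(\xi_k)} .
\end{equation}
The $\psi_m$ are orthonormal in $\ell^2(\ZZ)$. They decay like $e^{-\pi R(\xi_k)+O(|k|^{1/3})}=\exp(-|k|^{1/2+o(1)})$.

\begin{theorem}\label{main}
For every model of type (a) or (b), the following limits hold jointly in distribution as $N\to\infty$, for any finite set of indices $m$:
\begin{align*}
v_m&\longrightarrow\psi_m\quad\text{in $\ell^2(\ZZ)$, with suitable signs},\\
s_m-c_m-2\log(N\rho_*)&\longrightarrow-2\log a_m,\\
N^{1/3}(x_0-x_*)&\longrightarrow\big(4\pi^2\rho_*/\Phi''(x_*)^2\big)^{1/3}\,\Xi .
\end{align*}
The Chernoff variable $\Xi$ is independent of the family $(\psi_m,a_m)$. The law of that family depends neither on the model nor on $\rho$.
\end{theorem}

The origin $k=0$ was supplied by our construction of the sample. By the first limit it lies within $O(1)$ places, in probability, of the largest component of $v_0$. The third limit therefore also describes the position of that component.

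\begin{pf}
It suffices to prove almost sure convergence in the setting of Proposition~\ref{valley}, which already contains the third limit. Let $q^N_m$ and $n^N_m$ be the monic orthogonal polynomials and squared norms for $\sum_kb_k^2\delta_{\zeta_k}$. By (\ref{zeta}) and (\ref{well}), each vector $(b_k\zeta_k^r)_k$ converges in $\ell^2$. Hence $n^N_m\to n_m$, and the vector $bq^N_m=(b_kq^N_m(\zeta_k))_k$, once normalized, tends to $\psi_m$.

{\em Case (a).} Let $P_r$ be the monic orthogonal polynomials for $\sum_k\delta_{x_k}$. Apply Lemma~\ref{graded} at fixed $N$ to $(A^\top A)^{1/2}V$, with $h=\epsilon$. For $r=N-1-m$ it gives $\lambda_m\sim\epsilon^{2r}\mu_r\|P_r\|^2$, with limiting eigenvector proportional to $(P_r(x_k))_k$.

We now use the duality of de Boor and Saff~\cite{BS}. If $\deg f\le N-1$, Lagrange's formula shows that $\sum_kf(x_k)/P'(x_k)$ is the coefficient of $x^{N-1}$ in $f$. Here $b_k=P'(x_0)/P'(x_k)$. So the vectors $bq$ with $\deg q\le m$ form the orthogonal complement of the polynomials of degree less than $N-1-m$. It follows that $bq^N_m$ is parallel to $P_{N-1-m}$, and hence to $v_m$. The inner product of these two parallel vectors is $P'(x_0)(N\rho_*)^m$. Thus $\|P_{N-1-m}\|^2=P'(x_0)^2(N\rho_*)^{2m}/n^N_m$, and for all $1\le m<N$,
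\begin{equation}\label{exact}
s_m-c_m=2\log(N\rho_*)-\log(n^N_m/n^N_{m-1}).
\end{equation}
This proves case (a).

{\em Case (b).} Write $z_k=z(x_k)$, $w_k=w(x_k)$ and $z_*=z(x_*)$, and let $z$ now denote a variable in the unit disk. The kernel $(1-z\bar z')^{-\alpha}$ reproduces the Hardy space $H^2$ when $\alpha=1$. When $\alpha>1$ it reproduces the Bergman space with
\[
\|f\|^2=\frac{\alpha-1}\pi\int_{|z|<1}|f|^2(1-|z|^2)^{\alpha-2}\,dA .
\]
Consequently $v^\top H^{-1}v$ is the least $\|f\|^2$ among functions with $f(z_k)=v(k)/w_k$ for all $k$. The functions vanishing at all the nodes are the multiples of $\Theta(z)=\prod_k(z-z_k)/(1-z_kz)$. Let $[f]$ denote the class of $f$ modulo these, and multiply the quotient norm by $N^{(\alpha-1)/2}$. The numbers $\Theta'(z_k)$ alternate in sign and have modulus $e^{U_k}/(1-z_k^2)$. So by Lagrange interpolation $H^{-1}$ is a scalar multiple of $X^\top X$, where
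\[
Xv=\sum_kv(k)\,\tilde b_k\Big[\frac{\Theta}{z-z_k}\Big],\qquad \tilde b_k=b_k\frac{(1-z_k^2)w_0}{(1-z_0^2)w_k}.
\]
The ratio $\tilde b_k/b_k$ is bounded, and tends to $1$ for each $k$.

Put $h=z'(x_*)/(N\rho_*)$ and $\omega_r(z)=\prod_{j=0}^{r-1}(z-z_j)$. Insert Newton's identity
\[
\frac1{z-z_k}=\sum_{r=0}^m\frac{\omega_r(z_k)}{\omega_{r+1}(z)}+\frac{\omega_{m+1}(z_k)}{\omega_{m+1}(z)(z-z_k)} .
\]
This expands $X$ as in Lemma~\ref{graded}, with $\varphi_r=[\Theta/\omega_{r+1}]$ and $y_r(k)=\tilde b_k\omega_r(z_k)/h^r$. By (\ref{zeta}) and (\ref{well}), $y_r$ converges in $\ell^2$ to $\prod_{j=0}^{r-1}(\xi_k-\xi_j)/F'(\xi_k)$. The limiting pivots of the $y_r$ are therefore the $n_r$.

To bound the remainder, write $z=(1-t/N)^{1/2}e^{i\theta}$, so that
\begin{equation}\label{blaschke}
\Big|\frac{z-z_k}{1-z_kz}\Big|^2=1-\frac tN\,\frac{1-z_k^2}{|1-z_kz|^2}.
\end{equation}
For $\alpha>1$ we have $N^{\alpha-1}\|f\|^2=(\alpha-1)\int_0^N\!\int|f|^2t^{\alpha-2}\,\frac{d\theta}{2\pi}\,dt$. Dividing $\Theta$ by at most $m+2$ distinct factors $z-z_j$ leaves a function with $|f|^2\le Ce^{-ct}$, by (\ref{blaschke}). Its class has bounded norm for every $\alpha\ge1$. The last term in Newton's identity vanishes for $0\le k\le m$, and has distinct poles otherwise. The remainder is thus at most $Ch^{m+1}\|y_{m+1}\|=O(h^{m+1})$.

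It remains to find the Gram matrix of the $\varphi_r$. Let $g_N$ be a fixed real linear combination of the $1/\omega_{r+1}$, and let $g$ be the same combination of the $(z-z_*)^{-r-1}$. Then $g_N\to g$ uniformly near the unit circle. We claim that
\begin{equation}\label{gram}
\|[\Theta g_N]\|^2=N^{\alpha-1}\min_p\|\Theta(g_N+p)\|^2\longrightarrow\min_{p\in H^2}\int|g+p|^2\,\Gamma(\alpha)\Pi(\theta)^{1-\alpha}\frac{d\theta}{2\pi},
\end{equation}
where $\Pi(\theta)=\int(1-z(x)^2)|e^{i\theta}-z(x)|^{-2}\rho(x)\,dx$ is continuous and positive. For $\alpha=1$ this is immediate, since $|\Theta|=1$ on the circle. For $\alpha>1$, (\ref{blaschke}) gives $|\Theta|^2\to e^{-t\Pi(\theta)}$ uniformly for bounded $t$. Taking $p$ to be a polynomial and using dominated convergence proves the upper bound in (\ref{gram}).

For the lower bound, keep only the region $0<t<t_1$. There the minimizers $p_N$ are bounded in $L^2(t^{\alpha-2}dt\,d\theta)$. Their Fourier coefficients in $\theta$ vanish for $j<0$, and have the form $p_{N,j}(1-t/N)^{j/2}$ for $j\ge0$. So every weak limit is an $H^2$ function independent of $t$. Weak lower semicontinuity gives the lower bound with the weight $(\alpha-1)\int_0^{t_1}t^{\alpha-2}e^{-t\Pi}dt$. As $t_1\to\infty$ this weight tends uniformly to $\Gamma(\alpha)\Pi^{1-\alpha}$, which proves (\ref{gram}).

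Let $D$ be the outer function with $|D|^2=\Gamma(\alpha)\Pi^{1-\alpha}$ on the circle. The pivot $d_r$ is the least value of the limit in (\ref{gram}) when $g$ has leading singularity $(z-z_*)^{-r-1}$. (By conjugation symmetry we may allow complex lower coefficients.) The functions $D\cdot(g+p)\cdot[(z-z_*)/(1-z_*z)]^{r+1}$ then range over all $f\in H^2$ with $f(z_*)=D(z_*)(1-z_*^2)^{-r-1}$. The least squared norm of such an $f$ is $|f(z_*)|^2(1-z_*^2)$. Hence
\[
d_r=|D(z_*)|^2(1-z_*^2)^{-2r-1}>0 .
\]
Lemma~\ref{graded} now gives $v_m\to\psi_m$ and $\lambda_m/\lambda_{m-1}\sim(1-z_*^2)^2/(ha_m)^2$, as claimed.
\end{pf}

The eigenvectors are universal in a still wider class. Suppose $H\le H'\le\Lambda_NH$ as quadratic forms, with $H$ of type (b) and $\Lambda_N=o(N^2)$. A unit vector $v$ in the span of the lowest $m+1$ eigenvectors of $H'$ has $v^\top Hv\le\Lambda_N\lambda_m$. Its squared distance from the span of $v_0,\dots,v_m$ is thus at most $\Lambda_N\lambda_m/\lambda_{m+1}$, which tends to zero in probability. So $H'$ has the same limiting eigenvectors, in the same place. Taking $H=V^\top V$ with infinitely many rows covers $V^\top A^\top AV$ at fixed $\epsilon<1$ for {\em every} $A$ with condition number $o(N)$, even if $A$ depends on the parameters.

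Is the limiting spacing really random? We show that $\Pr(a_1\le t)\ge ct$ for small $t$. Since $a_1>0$, it is then not a constant, and the last spacing has at least an exponential upper tail. Take $\rho$ uniform, and let $\nu_N$ be the probability measure with weights proportional to $P'(x_k)^{-2}$. By the proof of Theorem~\ref{main}, $N/2$ times its standard deviation tends in law to $a_1$. By Proposition~\ref{valley} there is a $p\in(0,1)$ such that the following has probability at least $1/2$ for large $N$: the heaviest atom has mass at least $p^2$, and no other node or endpoint lies within $p/N$ of it.

Fix $\eta<p^2/4$ and add one more independent node $y$. With conditional probability $\eta/N$ it lands within $\eta/N$ of that atom. The old weights are multiplied by $(x_k-y)^{-2}$, so
\[
\int(x-y)^2\,d\nu_{N+1}\le\Big(\frac{\eta}{pN}\Big)^2 .
\]
The standard deviation of $\nu_{N+1}$ is then at most $\eta/(pN)$. The mean is within the same distance of $y$, so $y$ is one of the two nodes nearest to the mean. Each of the $N+1$ unordered sample points is equally likely to play the role of $y$, and at most two can do so at once. The bound on the standard deviation therefore holds with probability at least $\eta/4$. In the limit, $\Pr(a_1\le\eta/(2p))\ge\eta/4$.

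How many levels belong to the edge? In the narrow limit we can let $m$ grow with $N$. Let the {\em width} $L_m$ be the least positive integer such that every unit vector in the span of $v_0,\dots,v_m$ has at least half its squared norm on $|k|\le L_m$.

\begin{theorem}\label{cross}
In case (a), let $m=\lfloor N^\beta\rfloor$ with $0<\beta<1$, and put $\Omega=\min\{2\beta,(1+\beta)/2\}$. Then, in probability,
\[
\frac{\log L_m}{\log N}\to\Omega,\qquad \frac1{m\log N}\sum_{r=1}^m(s_r-c_r)\to2-2\Omega=\max\{2-4\beta,\,1-\beta\}.
\]
\end{theorem}

\begin{pf}
Fix $0<\eta<\Omega-\beta$ and put $L_\pm=N^{\Omega\pm\eta}$. Apply Proposition~\ref{valley} with $4\delta<\min(\eta,\Omega-\beta-\eta)$. At $k=N^\Omega$ the quantity $k^{1/2}+k^2/N$ is comparable to $m$. So for large $N$, (\ref{well}) gives
\[
|b_k|\ge e^{-m}\quad(|k|\le L_-),\qquad |b_k|\le e^{-mN^{\eta/4}}\quad(|k|\ge L_+).
\]
By (\ref{zeta}) we can choose $m+1$ of the points $\zeta_k$, $0\le k\le L_-$, with consecutive distances at least $cL_-/m$. Call them $t_0<\dots<t_m$. Then
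\[
\sum_i\prod_{j\ne i}|t_i-t_j|^{-1}\le\frac{2^m}{m!}\Big(\frac m{cL_-}\Big)^m\le(C/L_-)^m .
\]
The span of $v_0,\dots,v_m$ consists of the vectors $bq$ with $\deg q\le m$, and $|q(t_i)|\le e^m\|bq\|$. Lagrange interpolation at the $t_i$ has two consequences.

First, the coefficient of $\zeta^m$ in $q$ has modulus at most $(C/L_-)^m\|bq\|$. Hence $n^N_m\ge(L_-/C)^{2m}$. Second, $|q(\zeta_k)|\le(CN)^m\|bq\|$ at every node. The fraction of $\|bq\|^2$ on $|k|\ge L_+$ is then at most $N(CN)^{2m}e^{-2mN^{\eta/4}}\to0$, so $L_m\le L_+$.

The choice $q=\zeta^m$ gives $n^N_m\le\|b\zeta^m\|^2\le2(CL_m)^{2m}n^N_0$, and $1\le n^N_0\le C$. Altogether,
\[
L_-/C\le(n^N_m)^{1/(2m)}\le CL_m\le CL_+ .
\]
Since $\eta$ can be arbitrarily small, this proves the first limit. Summing (\ref{exact}) proves the second.
\end{pf}

Thus the $m$ sloppiest directions occupy about $m^2$ parameters until $m$ reaches $N^{1/3}$. Beyond that they occupy about $\sqrt{mN}$, and the mean spacing agrees to leading order with its value $\log(N/m)$ for equally spaced nodes.

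What does this say about models whose parameters are not close together? Waterfall {\em et al.} suggested that such models contain hidden Vandermonde subsystems~\cite{W}. Case (b) gives a precise version of this at the sloppy end. Whatever the range of decay rates, $H^{-1}$ is dominated by one cluster of rates of width $O(1/N)$, and it has a Vandermonde expansion in that width. The cluster is selected by the combined potential of all the other rates. A model reduction scheme that follows the sloppiest direction~\cite{TQ} will therefore begin by moving only a few parameters appreciably, however large the model.

Several questions remain open. We have a construction of the law of the $a_m$, but no closed formula for it. We have proved Theorem~\ref{cross} only in the narrow limit, and we have not treated models without permutation symmetry. Within the classes considered here, the model and the parameter distribution set only the location of the cluster and a deterministic shift of each spacing. The shapes of the sloppiest directions and the fluctuations of the last spacings are all determined by the single random function $F$.

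\end{document}
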